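# Network Model Averaging without Weights: Edge Folds Cancel Surplus Latent Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction with a latent space model requires a latent dimension. Network model averaging (NetMA) hedges this choice by weighting fits of several dimensions. We show that the dimension can instead be handled by fitting one oversized model on repeated edge folds and taking the plain average. We study global maximum likelihood fits of the logistic inner-product model over a bounded parameter set. Edges are independent, their probabilities are of a common order, and the degree $D$ diverges at any rate. The fitted dimension and the number of repetitions may grow like a small power of $D$.

First, the Kullback–Leibler loss of the fold average satisfies an oracle inequality relative to every bounded dimension, with a constant depending only on the number of folds. This needs no correct model and no eigenvalue condition. Second, when the network has a fixed number of strong dimensions and a negligible remainder, we obtain exact constants. They do not depend on the degree heterogeneity or the latent geometry. A surplus dimension costs twice as much as a real one, and $J$ repetitions of $K$ folds divide its cost by $J(K-1)$. Third, in multi-layer networks with unequal strong dimensions and a fixed set of common-dimension candidates, even the best NetMA weights fall short of the oracle. The fold average attains the oracle loss as $J\to\infty$.

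## 1 Introduction

A network records which pairs of units in a system interact. The record is usually incomplete, and link prediction asks for the connection probabilities of the unobserved pairs. The latent space model of Hoff et al. (2002) is a standard tool for this task. In the form studied by Ma et al. (2020), each node has a degree parameter and a Euclidean position, and both are estimated by maximum likelihood.

The dimension of the latent space is unknown. It can be chosen by edge cross-validation (Li et al., 2020), data fission (Wang and Wang, 2026) or an information criterion (Chen and Li, 2022). Less is known about the effect of choosing it too large. Likelihood analyses bound the error up to constants or logarithmic factors. Taing and Levin (2026) give rates for oversized spectral embeddings of weighted networks with equal noise variances. We know of no exact constants for the oversized logistic fit, where the variances are unequal and the model is singular.

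Model averaging avoids committing to one model (Yang, 2001; Hansen and Racine, 2012). Li and Le (2021) combine network estimators with weights learned on held-out pairs. Zhang et al. (2025) proposed NetMA, which weights latent space fits of dimensions $1,\dots,M$ by $K$-fold edge cross-validation. They prove that it matches the best weights when approximation error dominates estimation error. They also prove that its weights concentrate on the correct models when there are any. These results leave open how much a correct but oversized model loses, and whether the best weights are the right target.

In this paper, we answer both questions for networks with independent edges, comparable edge probabilities and diverging degrees. The key is that a surplus dimension fits a direction of pure noise, and that this direction changes completely when a fixed fraction of the pairs is exchanged. The $K$ fits computed during cross-validation therefore make orthogonal surplus errors, which averaging removes. Theorem 1 shows that the resulting predictor adapts to the dimension without any assumption on signal strength. For strong signals, Theorems 2 and 3 give the exact loss before and after averaging. Theorem 4 extends these results to several layers. Theorem 5 shows that there the best NetMA weights can be worse than the fold average by an arbitrarily large factor.

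Averaging over subsamples goes back to Breiman (1996); see also Bühlmann and Yu (2002) and Maillard et al. (2021). Taeb et al. (2020) average estimated subspaces to control false discoveries in low-rank models. The instability we exploit is known as disorder chaos (Chatterjee, 2014), and Bordenave et al. (2020) established it for the top eigenvector of a Wigner matrix. Mukherjee (2023) located the critical penalty for rank selection in the spiked Wigner model. Landa et al. (2022) used Sinkhorn scaling to standardize the noise in count matrices. A logistic fit is not an eigenvector, so these results do not apply to it. Our main technical step is a quantitative chaos inequality for nonconvex likelihood fits with unequal variances. Its constant does not depend on the fitted dimension.

## 2 Fold Averaging Prediction for Single-Layer Networks

### 2.1 Model framework

Let $A$ be the adjacency matrix of an undirected network on $N$ nodes. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=\sigma(\Theta^*_{ij})$, where $\sigma(x)=1/(1+e^{-x})$. Each pair belongs to the observed set $\Psi_1$ with probability $p\in(0,1]$, independently of the other pairs and of $A$. The remaining pairs form $\Psi_2$.

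Fix $R>0$ and a sparsity level $\rho=\rho_N\in(0,1]$. The candidate model $\mathcal F_m(R)$ consists of the matrices

$$
\Theta_{ij}=\log\rho+\alpha_i+\alpha_j+z_i^\top z_j,\qquad |\alpha_i|\le R,\quad z_i\in\mathbb R^m,\quad \|z_i\|\le R,\quad \sum_i z_i=0 .
$$

With $f(x)=\log(1+e^x)$, the log-likelihood on a set $\Omega$ of pairs is

$$
\ell_\Omega(\Theta)=\sum_{(i,j)\in\Omega}\{A_{ij}\Theta_{ij}-f(\Theta_{ij})\}.
$$

A *fit* of dimension $m$ on $\Omega$ is any maximizer of $\ell_\Omega$ over $\mathcal F_m(R)$, up to a deterministic tolerance $o(N)$. Let $\widehat\Theta_{(m)}$ be a fit on $\Psi_1$ and $\widehat P_{(m)}=\sigma(\widehat\Theta_{(m)})$. We use the loss

$$
L(\widehat P)=\sum_{i<j}\mathrm{kl}(P_{ij},\widehat P_{ij}),
$$

where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We write $L(\Theta)$ for $L(\sigma(\Theta))$.

**Remark 1:** Zhang et al. (2025) set unobserved entries to zero and rescale the fit. We omit them from the likelihood, because $pP$ need not follow a logistic latent space model when $P$ does. They use squared error, which under Assumption 1 below is within constant factors of $\rho L$.

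### 2.2 Fold averaging procedure

Choose a dimension $m$, a number of folds $K\ge2$ and a number of repetitions $J\ge1$.

**Step 1:** Assign each pair in $\Psi_1$ independently and uniformly to one of $K$ folds. Repeat this independently $J$ times.

**Step 2:** For each of the $B=JK$ folds, compute a fit $\widehat\Theta^b$ of dimension $m$ on the pairs of $\Psi_1$ outside that fold.

**Step 3:** Predict with $\overline P_{(m)}=B^{-1}\sum_{b=1}^B\sigma(\widehat\Theta^b)$.

No validation criterion is evaluated. For $J=1$, the procedure uses only fits that edge cross-validation already computes.

### 2.3 Theoretical property

All limits are taken as $N\to\infty$ with $p$, $R$ and $K$ fixed. Both $m$ and $J$ may depend on $N$. In each theorem, $c>0$ is a constant depending only on the fixed integer $d$.

**Assumption 1.** $\max_{i<j}|\Theta^*_{ij}-\log\rho|\le\mu$ for a constant $\mu$, and $D=N\rho\to\infty$.

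Assumption 1 covers dense networks and networks whose degrees grow arbitrarily slowly. It imposes no latent structure. Only the order of $\rho$ matters, since constant factors can be absorbed in $\mu$ and $R$.

**Theorem 1.** *Fix $d\ge0$ and $R_0<R$, and let $\beta_d=\min_{\Theta\in\mathcal F_d(R_0)}L(\Theta)$. Under Assumption 1, if $d\le m\le D^c$ and $J\le D^c$, then with probability tending to one,*

$$
L(\overline P_{(m)})\le 150K^2\Big\{\beta_d+\frac{(d+1)N}{p}\Big\}+\frac{4(m-d)N}{pJ(K-1)} .
$$

The predictor does not depend on $d$, so the inequality holds simultaneously for all $d$ up to any fixed bound. When $J\ge m$, the last term is at most $4N/p$. The fold average then achieves the best trade-off between approximation and estimation error among these dimensions, up to a constant that does not grow with $m$. The latent factors may be strong, weak or tied, and every candidate may be wrong.

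Exact constants require a further condition.

**Assumption 2.** For fixed $d\ge0$, $R_0<R$ and $c_0>0$, there is $\Theta^0\in\mathcal F_d(R_0)$ with $L(\Theta^0)=o(N)$ and $\sum_i z_i^0z_i^{0\top}\succeq c_0NI_d$.

Assumption 2 holds for a correct model with $d$ strong dimensions. It also allows further dimensions whose total effect is too weak to matter. We call $\widehat P_{(d)}$ the oracle.

**Theorem 2.** *Under Assumptions 1 and 2, if $d\le m\le D^c$, then*

$$
\ell_{\Psi_1}(\widehat\Theta_{(m)})-\ell_{\Psi_1}(\Theta^*)=\frac N2\{d+1+2(m-d)\}+o_p(N),
$$

$$
L(\widehat P_{(m)})=\frac N{2p}\{d+1+2(m-d)\}\{1+o_p(1)\}.
$$

Theorem 2 is a Wilks-type law for the latent dimension. A surplus dimension adds about $N$ parameters, but it gains twice the log-likelihood that a parameter count predicts. This holds whatever the degree parameters and positions are. In particular, the AIC penalty lies exactly at the boundary of overfitting.

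**Theorem 3.** *Under Assumptions 1 and 2, if $d\le m\le D^c$ and $J\le D^c$, then*

$$
L(\overline P_{(m)})=\frac N{2p}\Big\{d+1+\frac{2(m-d)}{J(K-1)}\Big\}\{1+o_p(1)\}.
$$

*For both $\widehat P_{(m)}$ and $\overline P_{(m)}$, the loss restricted to $\Psi_2$ is $(1-p)L+o_p(N)$. If $(m-d)/J\to0$, then also*

$$
\sum_{i<j}(\overline P_{(m),ij}-\widehat P_{(d),ij})^2=o_p\Big\{\sum_{i<j}(\widehat P_{(d),ij}-P_{ij})^2\Big\}.
$$

Theorem 3 shows that the real dimensions lose nothing from the smaller training sets, even for $K=2$. A single round of ten folds removes eight ninths of the cost of the surplus dimensions. When $(m-d)/J\to0$, the fold average is equivalent to the oracle in both Kullback–Leibler and squared loss. If the true model has extra, negligible dimensions, the fold average then strictly beats the fit of the true dimension.

## 3 Fold Averaging Prediction for Multi-Layer Networks

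### 3.1 Model framework

Now let there be a fixed number $T$ of independent layers on the same nodes, with common observed pairs and folds. For $\mathbf m=(m_1,\dots,m_T)$, the model $\mathcal F_{\mathbf m}(R)$ is

$$
\Theta^{(t)}_{ij}=\log\rho+\alpha_i+\alpha_j+z_i^{(t)\top}z_j^{(t)},\qquad z_i^{(t)}\in\mathbb R^{m_t},
$$

with the constraints of Section 2.1 in every layer. The likelihood and the loss are summed over layers, and Assumption 1 is imposed on each layer. For a fixed $\mathbf d\le\mathbf m$, put

$$
\nu=1+\sum_t d_t,\qquad k=\sum_t(m_t-d_t).
$$

### 3.2 Theoretical property

**Assumption 3.** For fixed $\mathbf d$, $R_0<R$ and $c_0>0$, there is $\Theta^0\in\mathcal F_{\mathbf d}(R_0)$ with $L(\Theta^0)=o(N)$ and $\sum_i z_i^{0(t)}z_i^{0(t)\top}\succeq c_0NI_{d_t}$ for every $t$.

**Theorem 4.** *There is $c>0$, depending only on $T$ and $\mathbf d$, with the following property. If $\mathbf m\ge\mathbf d$, $\max_t m_t\le D^c$ and $J\le D^c$, then under Assumption 1 the conclusion of Theorem 1 holds with $d+1$ replaced by $\nu$ and $m-d$ by $k$. Under Assumptions 1 and 3, so do those of Theorems 2 and 3.*

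Multi-layer NetMA uses candidates $\widehat P_{(m)}$ with one dimension $m$ for all layers. It predicts with $\widehat P(w)=\sum_{m=0}^M w_m\widehat P_{(m)}$, where $w$ lies in the unit simplex $\mathcal W$. Put $d^*=\max_t d_t$ and $k_m=\sum_t(m-d_t)$.

**Theorem 5.** *Under Assumptions 1 and 3, for fixed $M\ge d^*$,*

$$
\frac{2p}N\inf_{w\in\mathcal W}L\{\widehat P(w)\}\ge\nu+2\Big(\sum_{m=d^*}^M\frac1{k_m}\Big)^{-1}-o_p(1).
$$

*The second term is read as zero when $k_{d^*}=0$.*

The infimum in Theorem 5 is over weights that may depend on both the data and the truth. Let $J\to\infty$ with $J\le D^c$, and apply fold averaging to the largest candidate. If all $d_t$ are equal, as for a single layer, Theorems 4 and 5 give

$$
L(\overline P_{(M)})\big/\inf_{w\in\mathcal W}L\{\widehat P(w)\}\to1
$$

in probability. If the $d_t$ are not all equal, this ratio stays bounded away from one, from below. For $M=d^*$ it tends to $\nu/(\nu+2k_M)$. This limit is arbitrarily small when one layer has a large dimension and many layers have dimension one.

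## 4 Numerical Illustration

The table evaluates Theorems 4 and 5 for the three dimension patterns used by Zhang et al. (2025), with $M=K=10$. Each entry is a limiting loss divided by the oracle loss. These are values of the formulas, not simulation results.

| $\mathbf d$ | Best single candidate | Best weights | Fold average, $J=1$ | Fold average, $J=10$ |
|---|---|---|---|---|
| $(3,3,3,3,8)$ | 2.90 | at least 1.77 | 1.32 | 1.03 |
| $(2,4,6,8,10)$ | 2.29 | 2.29 | 1.14 | 1.01 |
| $(8,8,8,8,3)$ | 1.28 | at least 1.15 | 1.09 | 1.01 |

## 5 Discussion

We have shown that averaging over edge folds adapts to the latent dimension. For strong signals it removes the cost of surplus dimensions at an explicit rate, and in multi-layer networks it can improve on every weighting of common-dimension fits.

The results concern global maximizers up to $o(N)$. We do not prove that projected gradient descent reaches them. The exponent $c$ is small, and the constant in Theorem 1 is not sharp. The theory is asymptotic and does not say how large $N$ must be. Factors near the detection threshold are covered by Theorem 1 but not by the exact formulas. Weights may still help there by shrinking such factors, so it would be useful to study NetMA applied to fold-averaged candidates.

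---

# Supplementary Material

## S1 Notation and Auxiliary Results

We work with $T$ layers throughout. The case $T=1$ gives Section 2, with Assumption 3 reducing to Assumption 2.

An *array* is a $T$-tuple of symmetric $N\times N$ matrices, diagonals included. We write $[X]=[X^{(1)},\dots,X^{(T)}]$ for the horizontal concatenation. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_*$ the nuclear norm. Projections act layer by layer. Sums over $e=(t,i,j)$ are restricted to $i<j$.

Fix a reference $\Theta^0\in\mathcal F_{\mathbf d}(R_0)$ and put $\beta=L(\Theta^0)$. For Theorem 1 it is a minimizer of $L$. Otherwise it is the array in Assumption 3. Let $V_e=P_e(1-P_e)$ and $\kappa_e(\Theta)=\mathrm{kl}(P_e,\sigma(\Theta_e))$. All log-odds below are within a constant of $\log\rho$. On this range $f,f',f''\asymp\rho$ and $|f'''|\le f''$, so $L(\Theta)\asymp\rho\sum_e(\Theta_e-\Theta_e^*)^2$.

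Let $\Lambda=D^c$, which bounds $J$ and the largest fitted dimension $M$. We use the following conventions.

- $C$ is a constant independent of $N$, $M$ and $J$.
- $x\lesssim y$ means $|x|\le\Lambda^{a_1}y$ for large $N$.
- A quantity is *negligible*, written $\varepsilon$, if it is $\lesssim D^{-a_2}$ with $a_2>0$.
- Statements about random quantities hold outside an event of negligible probability, and $o(1)$ denotes a deterministic sequence.

The exponents $a_1,a_2$ depend only on $T$ and $\mathbf d$, and finitely many of them occur. We choose $c$ last, so small that every negligible quantity tends to zero. A union bound over all pairs of fits keeps the exceptional probability negligible.

We consider one or two training sets at a time. Their indicators $(\chi^1_{ij},\chi^2_{ij})$ are i.i.d. over pairs, with $\mathbb E\chi^b=q_b$ and $\mathbb E\chi^1\chi^2=r\sqrt{q_1q_2}$. We drop the index $b$ when possible. The log-likelihood, centered at the truth, is

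$$
\ell(\Theta)=\sum_e W_e(\Theta_e-\Theta_e^*)-\sum_e\chi_e\kappa_e(\Theta),\qquad W_e=\chi_e(A_e-P_e).
$$

We often use the standard fact that a symmetric matrix with independent centered Gaussian entries of variance at most $s^2$ has operator norm at most $Cs\sqrt N$ with probability $1-e^{-N}$.

### S1.1 Reduction to Gaussian noise

**Lemma 1.** *Suppose a deterministic set of arrays within a constant of $\log\rho$ has a sup-norm $D^{-2}$-net of size at most $e^H$, where $H\ge N/\sqrt D$. Then, uniformly on this set,*

$$
|\ell(\Theta)+qL(\Theta)|\le C\{\sqrt{HL(\Theta)}+H\}.
$$

*Proof.* The contributions of different pairs are independent and bounded. Their second moments sum to at most $CL(\Theta)$. Apply Bernstein's inequality on the net. Since $\sum_eA_e\le CND$, moving to the net changes $\ell$ and $L$ by $O(N/D)$. ∎

For the largest model we can take $H=N\Lambda^2$. Comparing a fit of dimension $\mathbf m\ge\mathbf d$ with $\Theta^0$ gives

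$$
L(\widehat\Theta)\le2\max\{\beta,N\Lambda^3\}.\tag{S1}
$$

Until Section S3, assume $\beta\le N\Lambda^3$. Let $\mathcal G$ be the set of $\Theta$ in the largest model with $L(\Theta)\le2N\Lambda^3$. Put $\delta=D^{-1/10}$ and $\tau=\sqrt\delta$.

The next lemma moves all large errors into a family of small entropy.

**Lemma 2.** *There is a deterministic set $\mathcal H$ of arrays within a constant of $\log\rho$, with $\log|\mathcal H|\lesssim ND^{-3/10}$, and a map $\Theta\mapsto\Theta^\circ$ from $\mathcal G$ to $\mathcal H$ such that*

$$
\|\Theta-\Theta^\circ\|_\infty\le C\delta,\qquad\rho\|\Theta-\Theta^\circ\|^2\lesssim N .
$$

*Proof.* Suppress the layer index and pad $Z^0$ with zero columns. Rotate $Z$ so that $Z^{0\top}Z$ is symmetric and positive semidefinite. Put $\dot\alpha=\alpha-\alpha^0$, $\dot Z=Z-Z^0$, $\Gamma=\dot Z^\top\dot Z$ and $S=Z^{0\top}\dot Z$. As in Ge et al. (2017), expansion gives

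$$
\|ZZ^\top-Z^0Z^{0\top}\|^2=2\operatorname{tr}(Z^{0\top}Z\Gamma)+\|S\|^2+\|S+\Gamma\|^2,
$$

and all three terms are nonnegative. Moreover, $\|\dot Z\dot Z^\top\|=\|\Gamma\|$ and $\|\dot ZZ^{0\top}\|^2=\operatorname{tr}(Z^{0\top}Z\Gamma)-\operatorname{tr}(S\Gamma)$. Centering makes the degree part of $\Theta-\Theta^0$ orthogonal to the latent part. Hence

$$
\sqrt N\|\dot\alpha\|+\|\dot Z\dot Z^\top\|+\|\dot ZZ^{0\top}\|\le C\|\Theta-\Theta^0\|\lesssim ND^{-1/2}.\tag{S2}
$$

Since $\|\dot Z\|^2\le\sqrt M\|\Gamma\|$, at most $\lesssim ND^{-3/10}$ nodes have parameters farther than $\delta$ from their reference values. Keep the parameters of these nodes, rounded to a $1/D$-net. Reset all other nodes to the reference, and call the result $\Theta^\circ$.

Counting subsets and net points bounds $|\mathcal H|$, and the sup-norm bound is immediate. Before rounding, $\Theta^\circ-\Theta^0$ is a sum of submatrices of $\dot\alpha1^\top$, $\dot ZZ^{0\top}$, their transposes and $\dot Z\dot Z^\top$. Rounding changes the entries by $O(1/D)$. Thus (S2) gives the last bound. ∎

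Let $\zeta^1,\zeta^2$ be independent arrays of independent GOE matrices, with off-diagonal variance $1/N$. Put $\xi^1=\zeta^1$ and $\xi^2=r\zeta^1+\sqrt{1-r^2}\,\zeta^2$. Define

$$
G^b_e=\{q_bNf''(\Theta^0_e)\}^{1/2}\xi^b_e,\qquad \ell^G_b(\Theta)=\sum_eG_e^b(\Theta_e-\Theta^0_e)-q_bL(\Theta).
$$

The next lemma uses the interpolation method of Carmona and Hu (2006); see Dembo et al. (2017) for its use on sparse graphs.

**Lemma 3.** *Let $\mathcal A$ be a nonempty deterministic subset of $\mathcal G$ or $\mathcal G^2$. The suprema over $\mathcal A$ of $\sum_b\ell_b(\Theta^b)$ and of $\sum_b\ell^G_b(\Theta^b)$ are within $N\varepsilon$ of the same deterministic number. The bounds do not depend on $\mathcal A$.*

*Proof.* Replace $\mathcal A$ by a sup-norm $D^{-2}$-net with $\log|\mathcal A|\lesssim N$. This changes $\ell$ by $O(N/D)$. It changes $\ell^G$ by $N\varepsilon$, because differences have rank $\lesssim1$ and $G$ has operator norm $O(\sqrt D)$.

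Put $\Delta=\Theta-\Theta^\circ$. Lemma 1 for $\mathcal H$ gives $\ell(\Theta^\circ)=-qL(\Theta^\circ)+N\varepsilon$. Also,

$$
|\kappa_e(\Theta)-\kappa_e(\Theta^\circ)|\le C\rho\delta(|\Theta_e-\Theta_e^*|+|\Delta_e|),
$$

and the squares of these bounds sum to $\lesssim\delta^2N$. By Hoeffding's inequality on the net, we may replace $\chi_e$ by $q$ in $\sum_e\chi_e\{\kappa_e(\Theta)-\kappa_e(\Theta^\circ)\}$ at a cost $N\varepsilon$. A Gaussian union bound over $\mathcal H$ gives $\sum_eG_e(\Theta^\circ_e-\Theta^0_e)=N\varepsilon$. Therefore, uniformly on the net,

$$
\ell(\Theta)=\sum_eW_e\Delta_e-qL(\Theta)+N\varepsilon,\qquad
\ell^G(\Theta)=\sum_eG_e\Delta_e-qL(\Theta)+N\varepsilon .
$$

Collect the coordinates belonging to the pair $(i,j)$ into vectors $W_{ij}$, $G_{ij}$ and $\Delta_{ij}$ of length at most $2T$. With $\gamma=D^{1/30}$, set

$$
\Phi(x)=\gamma^{-1}\log\sum_{\mathcal A}\exp\Big[\gamma\Big\{\sum_{i<j}x_{ij}^\top\Delta_{ij}-\sum_bq_bL(\Theta^b)\Big\}\Big].
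$$

This differs from the corresponding maximum by $N\varepsilon$. Let $X^u_{ij}$ equal $W_{ij}$ with probability $u$ and $G_{ij}$ otherwise, independently over pairs. Write $\mathsf E$ for the Gibbs average over $\mathcal A$ at $X^u$. Write $\mathsf E_{ij}$ for the same average with coordinate $ij$ set to zero.

Since $\gamma\delta\le1$, inserting $x_{ij}$ changes each Gibbs weight by a factor within $e^{\pm C|x_{ij}|}$. By independence, $\mathbb E\,\mathsf E_{ij}\phi\le C\,\mathbb E\,\mathsf E\phi$ for every $\phi\ge0$.

The derivative of $\mathbb E\Phi(X^u)$ is the sum over pairs of the expected change when $G_{ij}$ is replaced by $W_{ij}$. Expand each term to third order around $x_{ij}=0$. Both vectors are centered, and their covariances differ by at most $C\rho|\Theta^0_{ij}-\Theta^*_{ij}|$. Both satisfy $\mathbb E|x|^je^{C|x|}\le C\rho$ for $j=2,3$. Hence

$$
\Big|\frac{d}{du}\mathbb E\Phi(X^u)\Big|
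\le C\gamma^2\max_{\mathcal A}\sum_{i<j}\rho|\Delta_{ij}|^2\big(|\Theta^0_{ij}-\Theta^*_{ij}|+|\Delta_{ij}|\big)
\lesssim\gamma^2\delta N=N\varepsilon .
$$

Finally, setting $x_{ij}$ to zero changes $\Phi$ by at most $|x_{ij}|e^{C|x_{ij}|}\mathsf E_{ij}|\Delta_{ij}|$. The Efron–Stein inequality gives $\operatorname{var}\Phi(X^u)\lesssim N$, and Chebyshev's inequality completes the proof. ∎

Lemma 3 gives a *transfer principle*. Suppose that every tuple with $\sum_b\ell_b^G\ge x$ has a given deterministic property. Then so does every tuple with $\sum_b\ell_b\ge x+N\varepsilon$. To see this, take $\mathcal A$ to be the set of tuples without the property.

### S1.2 A chaos inequality

A *splitting* is an orthogonal decomposition $\mathbb R^N=F_0\oplus F_1\oplus\dots\oplus F_n$ with $n\le N^{1/100}$ and $\dim F_0\le N^{2/3}$. Let $\Pi_s$ be the projection on $F_s$, and put $\pi_s=\dim F_s/N$ and $\Pi_F=I-\Pi_0$. For a tuple $Y$ of symmetric matrices, define

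$$
\mathcal N(Y)=2\sum_{s\ge1}\sqrt{\pi_s}\,\|\Pi_s[Y]\|_* .
$$

We use the following consequence of Theorem 2.1 and Lemma 2.4 of Bandeira et al. (2023); the lemma is due to Lehner (1999). Let $X$ be a centered symmetric Gaussian matrix of order $N'$. Put $s_1^2=\|\mathbb EX^2\|_{\rm op}$, and let $s_2^2$ be the operator norm of the covariance matrix of its entries. For deterministic $\mathsf Z\succ0$, with probability at least $1-e^{-x^2}$,

$$
X\preceq\mathsf Z^{-1}+\mathbb E(X\mathsf ZX)+C\{\sqrt{s_1s_2}\,(\log N')^{3/4}+s_2x\}I.\tag{S3}
$$

This follows by applying the cited results to $X-\mathsf Z^{-1}-\mathbb E(X\mathsf ZX)$ plus a large multiple of $I$.

**Lemma 4.** *Let $\xi$ be a tuple of at most $2T$ independent GOE matrices. Let $\mathfrak D$ be a deterministic family of splittings with $N^{-1}\log|\mathfrak D|$ negligible. Then*

$$
\langle\xi,Y\rangle\le\mathcal N(Y)+\varepsilon\|Y\|
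$$

*simultaneously for all splittings in $\mathfrak D$ and all tuples $Y$ whose ranges span a space of dimension at most $N^{1/100}$.*

*Proof.* First fix a splitting and discard its zero-dimensional parts. By orthogonal invariance, we may take the $F_s$ to be coordinate subspaces. We may also delete the diagonals of the $\xi_l$, which have operator norm $O(\sqrt{\log N/N})$.

Let $\|Y\|\le1$ and $k'=\lfloor N^{1/100}\rfloor$. Write $Y_l=UC_lU^\top$, where $U$ has $k'$ orthonormal columns. Then $\langle\xi,Y\rangle=u^\top Xu$, where $u$ stacks the rows of $U$ and $X=\sum_l\xi_l\otimes C_l$. This matrix has $s_1\le1$ and $s_2^2\le2/N$.

Take positive definite $k'\times k'$ matrices $\mathsf H_0,\dots,\mathsf H_n$. Let $\mathsf Z$ be block diagonal, with block $\mathsf H_s/\pi_s$ at each coordinate of $F_s$. Then $\mathbb E(X\mathsf ZX)\preceq I\otimes\sum_{s,l}C_l\mathsf H_sC_l$.

Apply (S3) with $x=N^{1/4}$ on an $N^{-3}$-net of all $(C_l)$ and all $(\mathsf H_s)$ with eigenvalues in $[(2N)^{-1/2},(2N)^{1/2}]$. The net has logarithmic size $o(\sqrt N)$. By continuity, with probability tending to one, for all these matrices and all $U$,

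$$
\langle\xi,Y\rangle\le\sum_{s\ge0}\{\pi_s\operatorname{tr}(Q_s\mathsf H_s^{-1})+\operatorname{tr}(\mathsf H_s\Sigma)\}+k'N^{-1/5},
$$

where $Q_s=U^\top\Pi_sU$ and $\Sigma=\sum_lC_l^2$.

Choose $\mathsf H_s$ to solve $\mathsf H_s(\Sigma+I/N)\mathsf H_s=\pi_sQ_s+I/N$. Its eigenvalues lie in the required range. The $s$th summand is then at most

$$
2\|(\pi_sQ_s+I/N)^{1/2}(\Sigma+I/N)^{1/2}\|_*\le2\sqrt{\pi_s}\,\|\Pi_s[Y]\|_*+Ck'N^{-1/2}.
$$

The term $s=0$ is $O(N^{-1/6}\sqrt{k'})$. Thus $\sup_{\|Y\|\le1}\{\langle\xi,Y\rangle-\mathcal N(Y)\}$ has median at most $N^{-1/10}$. This supremum is a $\sqrt{2/N}$-Lipschitz function of standard Gaussian variables. Gaussian concentration and a union bound over $\mathfrak D$ finish the proof. ∎

The next lemma is deterministic. It shows that two arrays cannot both be nearly optimal for imperfectly correlated noises unless they are nearly orthogonal.

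**Lemma 5.** *Fix a splitting, $r\in[0,1]$ and $\epsilon\ge0$. Let $Y^1,Y^2$ be arrays with $\operatorname{rank}\Pi_s[Y^b]\le k_b$ for all $s\ge1$. Suppose that*

$$
x_b\le\mathcal N(Y^b)+\epsilon,\qquad x_1+x_2\le\mathcal N\big(Y^1+rY^2,\sqrt{1-r^2}\,Y^2\big)+2\epsilon .
$$

*Put $\mathcal D_b=2k_b+\epsilon-x_b+\frac12\|Y^b\|^2$ and $\mathcal D=\mathcal D_1+\mathcal D_2$. Then:*

(i) *$\mathcal D_b\ge\frac12(\|Y^b\|-2\sqrt{k_b})^2$;*

(ii) *if $r=1$, then $\langle Y^1,Y^2\rangle\ge-2\mathcal D$;*

(iii) *if $r<1$, then $|\langle Y^1,Y^2\rangle|\le36(1-r)^{-2}\mathcal D$.*

*Proof.* Part (i) follows from $\mathcal N(Y^b)\le2\sqrt{k_b}\|Y^b\|$.

For $s\ge1$, take thin singular value decompositions $\Pi_s[Y^b]=U_s^b\Sigma_s^bO_s^{b\top}$. Put

$$
\Gamma_s=U_s^{1\top}U_s^2,\quad \gamma^2=4\sum_s\pi_s\|\Gamma_s\|^2,\quad g_b^2=\sum_s\|\Sigma_s^b-2\sqrt{\pi_s}I\|^2,\quad e_b=\|\Pi_0Y^b\|,
$$

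and $\mathcal I=\langle\Pi_FY^1,\Pi_FY^2\rangle$. Completing the square in each singular value gives $\mathcal D_b\ge\frac12(g_b^2+e_b^2)$.

The matrix whose nuclear norm appears in the joint bound factors as $\mathsf U_s\mathsf R_s$, where

$$
\mathsf U_s=[U_s^1,U_s^2],\qquad
\mathsf R_s=\begin{pmatrix}\Sigma_s^1O_s^{1\top}&0\\ r\Sigma_s^2O_s^{2\top}&\sqrt{1-r^2}\,\Sigma_s^2O_s^{2\top}\end{pmatrix}.
$$

For $a\in(0,1)$, let $\mathsf H_s=(1-a)I+a\mathsf U_s^\top\mathsf U_s$. Then

$$
2\sqrt{\pi_s}\,\|\mathsf U_s\mathsf R_s\|_*\le2\pi_s\operatorname{tr}(\mathsf U_s^\top\mathsf U_s\mathsf H_s^{-1})+\tfrac12\operatorname{tr}(\mathsf H_s\mathsf R_s\mathsf R_s^\top).
$$

Each singular value $y$ of $\Gamma_s$ contributes

$$
\frac{1+y}{1+ay}+\frac{1-y}{1-ay}\le2-2a(1-a)y^2
$$

to the first trace, and unpaired directions contribute one. The second trace equals $\|\Pi_sY^1\|^2+\|\Pi_sY^2\|^2+2ar\langle\Pi_sY^1,\Pi_sY^2\rangle$. Summing over $s$ gives

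$$
\mathcal D\ge a(1-a)\gamma^2+\tfrac12(e_1^2+e_2^2)-ar\mathcal I.\tag{S4}
$$

Since $|\langle Y^1,Y^2\rangle-\mathcal I|\le e_1e_2$, taking $a=1/2$ proves (ii).

For (iii), put $\Pi^b=\sum_sU_s^bU_s^{b\top}$ and $X^b=\Pi_FY^b\Pi_F$. By symmetry of the layers, $X^b=\Pi^bX^b\Pi^b$. Cyclicity of the trace and the Cauchy–Schwarz inequality give

$$
|\langle X^1,X^2\rangle|\le\|\Pi^2X^1\|\,\|\Pi^1X^2\|.
$$

Now $\|\Pi^2X^1\|^2\le\sum_s\|\Gamma_s^\top\Sigma_s^1\|^2\le(\gamma+g_1)^2$, and the other factor is bounded in the same way. Since $(g_1+g_2)/2\le\sqrt{\mathcal D}$, we get

$$
|\mathcal I|\le(\gamma+\sqrt{\mathcal D})^2+e_1e_2 .
$$

Insert this in (S4) with $a=(1-r)/2$. It follows that

$$
a^2\gamma^2\le2ar\gamma\sqrt{\mathcal D}+(1+ar)\mathcal D,
$$

so $a\gamma\le(1+\sqrt2)\sqrt{\mathcal D}$. Hence

$$
|\langle Y^1,Y^2\rangle|\le(\gamma+\sqrt{\mathcal D})^2+2e_1e_2\le\{(3+2\sqrt2)^2+2\}(1-r)^{-2}\mathcal D,
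$$

which proves (iii). ∎

## S2 The Errors of One and Two Fits

### S2.1 A quadratic form of the problem

Partition the nodes into $n\le D^{1/200}$ cells $I_1,\dots,I_n$, on each of which the $\nu$ reference parameters vary by a negligible amount. Then $f''(\Theta^0)=\rho v(1+\varepsilon)$ for an array $v\asymp1$ that is constant on products of cells. For an array $X$, put

$$
\widetilde X=(q\rho v/N)^{1/2}\circ X .
$$

If $X$ has rank $\lesssim1$, then $\widetilde X$ has rank $\lesssim n$. The operator norm bound for Gaussian matrices gives, for all such $X$,

$$
\frac2N\sum_eG_eX_e=\langle\xi,\widetilde X\rangle+\varepsilon\|\widetilde X\|,\qquad \langle\xi,\widetilde X\rangle\lesssim\|\widetilde X\|.\tag{S5}
$$

For $\Theta\in\mathcal G$, let $\mathcal S=\{e:|\Theta^\circ_e-\Theta^*_e|>\tau\}$. Let $\Theta^\dagger$ equal $\Theta^\circ$ on $\mathcal S$ and on the diagonal, and $\Theta^*$ elsewhere. Define

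$$
Y=\widetilde{\Theta-\Theta^0},\qquad h=\widetilde{\Theta^\dagger-\Theta^0},\qquad \Xi=Y-h,\qquad\lambda=\sum_{e\in\mathcal S}\kappa_e(\Theta).
$$

Thus $\Xi$ represents the small errors of $\Theta$, and $\lambda$ is the loss from the large ones. The array $h$ depends only on $\Theta^\circ$, and $\|Y\|,\|h\|\lesssim1$.

We have $\rho|\mathcal S|\lesssim N/\delta$. On $\mathcal S$ and the diagonal, $|\Theta-\Theta^\dagger|\le C\delta$, so these entries contribute negligibly to $\|\Xi\|^2$. Elsewhere, $|\Theta_e-\Theta_e^*|\le2\tau$ and $\kappa_e=\frac12V_e(\Theta_e-\Theta_e^*)^2\{1+O(\tau)\}$. Replacing $V_e$ by $\rho v_e$ in these terms costs at most $N\varepsilon+C\tau\sqrt{\beta L(\Theta)}$. Together with (S5), this gives

$$
\frac{2q}NL(\Theta)=\tfrac12\|\Xi\|^2+\frac{2q\lambda}N+\varepsilon,\qquad
\frac2N\ell^G(\Theta)=\langle\xi,Y\rangle-\tfrac12\|\Xi\|^2-\frac{2q\lambda}N+\varepsilon.\tag{S6}
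$$

Let $\mathcal V_0$ be the span of the all-one vector and the columns of all $Z^{0(t)}$. A subspace $\mathcal V\supset\mathcal V_0$ with $\dim\mathcal V\lesssim\sqrt N$ defines a splitting. For $s\ge1$, take $F_s$ to be the vectors supported on $I_s$ and orthogonal to $\mathcal V$. Then $F_0$ is spanned by the restrictions of $\mathcal V$ to the cells. Let $\overline\Pi$ be the projection on the vectors that are constant on cells. Its range lies in $F_0$.

Under Assumption 3 we also need the tangent space. Let $x_{tj}\in\mathbb R^\nu$ have first coordinate one, the vector $z_j^{0(t)}$ in the block for layer $t$, and zeros elsewhere. For $\theta\in\mathbb R^{N\times\nu}$ with rows $\theta_i$, put

$$
\mathsf T(\theta)_{tij}=x_{tj}^\top\theta_i+x_{ti}^\top\theta_j .
$$

This is the linear effect of perturbing the reference parameters by $\theta$. Let $\mathsf X_s$ be the $TN\times\nu$ matrix with rows $(q\rho v_{tij}/N)^{1/2}x_{tj}^\top$, for any $i\in I_s$. Let $\mathsf P_s$ be the projection on its column space. Assumption 3 and centering give $\mathsf X_s^\top\mathsf X_s\asymp\rho I$.

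Let $\mathcal T$ consist of the arrays $\widetilde{\mathsf T(\theta)}$ with $\Pi_0\theta=0$. Each layer block of a column of $\mathsf X_s$ lies in $F_0$. Hence $\dim\mathcal T=\nu(N-\dim F_0)$. The projection $X_{\mathcal T}$ of an array $X$ on $\mathcal T$ is determined by

$$
\Pi_0X_{\mathcal T}\Pi_0=0,\qquad\Pi_s[X_{\mathcal T}]=\Pi_s[X]\mathsf P_s\quad(s\ge1).
$$

By chi-square tail bounds, uniformly over any family of splittings as in Lemma 4,

$$
\|\xi^b_{\mathcal T}\|^2=2\nu+\varepsilon,\qquad\langle\xi^1_{\mathcal T},\xi^2_{\mathcal T}\rangle=2\nu r+\varepsilon.\tag{S7}
$$

### S2.2 The gain from surplus dimensions

**Lemma 6.** *Over $\mathcal G\cap\mathcal F_{\mathbf m}(R)$,*

$$
\frac2N\sup\ell^G\ge2k-\frac{2q\beta}N-\varepsilon .
$$

*Under Assumption 3, $\nu$ may be added to the right side.*

*Proof.* Suppose that $\|X\|_\infty$ is negligible and that the rank of $X$ and $\|\widetilde X\|$ are $\lesssim1$. Taylor expansion and (S5) give

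$$
\frac2N\ell^G(\Theta^0+X)=-\frac{2q\beta}N+\langle\xi,\widetilde X\rangle-\tfrac12\|\widetilde X\|^2+\langle h^0,\widetilde X\rangle+\varepsilon.\tag{S8}
$$

Here $h^0$ is the tilde transform of $\{P-\sigma(\Theta^0)\}/(\rho v)$, with zero diagonal. It is deterministic, and $\|h^0\|\lesssim1$.

Work in one layer, with $k_t=m_t-d_t$. By Sinkhorn's (1964) scaling, there are positive numbers $g_i$, constant on cells, such that $N^{-1}\sum_jg_iv_{ij}g_j=1$ for every $i$. This equation and $v\asymp1$ imply $g_i\asymp1$. Put $\mathsf W_{ij}=(g_iv_{ij}g_j)^{1/2}\xi_{ij}$, and divide its diagonal by $\sqrt2$, a negligible change in operator norm. The variances of $\mathsf W$ are of order $1/N$ and sum to one in each row.

For such a matrix, the local semicircle law (Erdős et al., 2012, Theorem 2.1) gives

$$
\max_i|(\mathsf W-z)^{-1}_{ii}-\mathfrak m(z)|\le N^{-1/3}\quad\text{at }z=2+\mathrm iN^{-1/20},
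$$

with probability at least $1-N^{-1}$. Here $\mathfrak m$ is the Stieltjes transform of the semicircle law, and $\operatorname{Im}\mathfrak m(z)\asymp N^{-1/40}$. Thus the positive semidefinite matrix $\Sigma=\operatorname{Im}(\mathsf W-z)^{-1}/\operatorname{Im}\mathfrak m(z)$ satisfies

$$
\Sigma_{ii}=1+\varepsilon,\qquad\|\Sigma\|_{\rm op}\le N^{1/10},\qquad N^{-1}\operatorname{tr}(\mathsf W\Sigma)=2+\varepsilon .
$$

Given $\xi$, draw an $N\times k_t$ matrix with independent $N(0,\Sigma)$ columns, and call its rows $y_i$. Let $U$ have rows $\{4/(qD)\}^{1/4}g_i^{1/2}y_i$. Then $Y_U=\widetilde{UU^\top}$ has entries $2N^{-1}(g_iv_{ij}g_j)^{1/2}y_i^\top y_j$.

A quadratic or bilinear form in these columns, with matrix $E$, has conditional variance at most $2N^{1/5}\|E\|^2$. Apply this to $\mathsf W$ and to the indicators of the cells. It shows that $\langle\xi,Y_U\rangle=4k_t+\varepsilon$ and

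$$
\sum_s\Big\|N^{-1}\sum_{i\in I_s}y_iy_i^\top-\frac{|I_s|}NI\Big\|=\varepsilon .
$$

By the Sinkhorn equation, the latter implies $\|Y_U\|^2=4k_t+\varepsilon$. Similarly, $\langle Y_U,E\rangle=\varepsilon$ for any given $\xi$-measurable $E$ with $\|E\|\lesssim1$. Summing over layers, $Y_U$ contributes $2k+\varepsilon$ to (S8).

Under Assumption 3, use the splitting defined by $\mathcal V_0$, and choose $\theta$ with $\widetilde{\mathsf T(\theta)}=\xi_{\mathcal T}$ and $\Pi_0\theta=0$. Otherwise take $\theta=0$. In the first case,

$$
\theta_i=(\mathsf X_s^\top\mathsf X_s)^{-1}\mathsf X_s^\top[\xi]^\top\Pi_s\mathbf e_i\qquad(i\in I_s)
$$

is centered Gaussian with covariance $O(1/D)$. By (S7), this part contributes $\nu+\varepsilon$ to (S8). Its inner products with $h^0$ and $Y_U$ are negligible.

It remains to make the parameters feasible. Set to zero the entries of $\theta$ exceeding $D^{-1/2}\log D$ in absolute value, and those of $U$ exceeding $D^{-1/4}\log D$. Then center the latent columns. Gaussian tails and Markov's inequality show that this changes $\theta$ by $\varepsilon(N/D)^{1/2}$ and $U$ by $\varepsilon N^{1/2}D^{-1/4}$ in Frobenius norm. The transformed array therefore changes by $\varepsilon$.

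Perturb the reference by $\theta$ and append the columns of $U$. The term quadratic in $\theta$ has transformed norm $\lesssim D^{-1/2}$. The resulting point lies in $\mathcal F_{\mathbf m}(R)$ because $R_0<R$, and in $\mathcal G$ because its loss is $\beta+O(N(k+\nu))$. Now (S5) and (S8) prove the lemma. ∎

### S2.3 The main estimate

**Proposition 1.** *Consider two fits of dimensions $\mathbf m_1,\mathbf m_2\ge\mathbf d$, with surplus counts $k_b$. Let $\Xi_b$ and $\lambda_b$ be as in Section S2.1, and let $r$ be fixed.*

(a) *If $q_1=q_2=q$ and $r<1$, then for some $\omega=2\nu+2q\beta/N+o(1)$,*

$$
\|\Xi_b\|^2\le8k_b+8\omega,\qquad \frac{2q\lambda_b}N\le\omega,\qquad|\langle\Xi_1,\Xi_2\rangle|\le\frac{72\,\omega}{(1-r)^2}.
$$

(b) *Under Assumption 3,*

$$
\frac2N\ell_b(\widehat\Theta^b)=\nu+2k_b+o(1),\qquad\|\Xi_b\|^2=(2\nu+4k_b)\{1+o(1)\},
$$

*$\lambda_b=o(N)$ and $\|\overline\Pi\Xi_b\overline\Pi\|=o(1)$. Moreover, $\langle\Xi_1,\Xi_2\rangle=2\nu r+o(1)$ if $r<1$, and $\langle\Xi_1,\Xi_2\rangle\ge2\nu-o(1)$ if $r=1$.*

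*Proof.* By (S1), the fits lie in $\mathcal G$. By Lemma 3, they attain the lower bounds of Lemma 6, with $\ell$ in place of $\ell^G$, up to $o(1)$. By the transfer principle, it suffices to treat single arrays and pairs whose total Gaussian objective attains these bounds up to $o(1)$.

For such a tuple, enlarge $\mathcal V_0$ by the eigenvectors of all layers of the $h^b$ whose eigenvalues exceed $N^{-1/4}$ in absolute value. There are $\lesssim\sqrt N$ of them. The resulting splitting depends only on an element of $\mathcal H$ or $\mathcal H^2$, so Lemma 4 applies to all these splittings at once.

Put $Y_1^b=Y^b-\Pi_0Y^b\Pi_0$ and $E^b=\Pi_0Y^b\Pi_0-h^b$, so that $\Xi_b=Y_1^b+E^b$. Each $h^b$ is within $N^{-1/4}$ in operator norm of an array supported on $F_0\times F_0$. Each $Y_1^b$ vanishes on that block and has rank $\lesssim n$. Therefore

$$
\langle\Xi_b,\Xi_{b'}\rangle=\langle Y_1^b,Y_1^{b'}\rangle+\langle E^b,E^{b'}\rangle+\varepsilon.\tag{S9}
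$$

Lemma 4 also gives $\langle\xi^b,\Pi_0Y^b\Pi_0\rangle=\varepsilon$. So (S6) becomes

$$
\frac2N\ell_b^G=\langle\xi^b,Y_1^b\rangle-\tfrac12\|Y_1^b\|^2-\tfrac12\|E^b\|^2-\frac{2q_b\lambda_b}N+\varepsilon.\tag{S10}
$$

*Part (a).* For $s\ge1$, the projection $\Pi_s$ annihilates $\mathcal V_0$, and the rows of $v$ agree within a cell. Hence the columns of $\Pi_s[Y_1^b]=\Pi_s[Y^b]$ lie in the span of $\Pi_s\dot\alpha$ and the columns of the $\Pi_sZ^{(t)}$. Its rank is thus at most $k_b+\nu$.

Apply Lemma 5 with this rank bound and $x_b=\langle\xi^b,Y_1^b\rangle$. Lemma 4, applied to $\xi^b$ and to $(\zeta^1,\zeta^2)$, supplies its hypotheses. Then (S10) reads

$$
\frac2N\ell_b^G=2(k_b+\nu)-\Big\{\mathcal D_b+\tfrac12\|E^b\|^2+\frac{2q\lambda_b}N\Big\}+\varepsilon .
$$

For a single array, the expression in braces is at most $\omega$. For a pair, the two expressions sum to at most $2\omega$. Lemma 5(i) gives $\|Y_1^b\|^2\le8(k_b+\nu)+4\mathcal D_b$. The claims follow from (S9) and Lemma 5(iii).

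*Part (b).* Rotate each layer within its fitted dimension as in Lemma 2, and write $Z=(Z^0+\dot Z_1,U)$. By (S2) and Assumption 3, $\|\dot Z_1\|^2\lesssim N/D$. So the tilde transform of $\dot Z_1\dot Z_1^\top$ is negligible, and by (S5) we may delete it from $Y$. What remains is

$$
Y=\widetilde{\mathsf T(\theta)}+\widetilde{UU^\top}.
$$

Write $Y_1=Y_{\mathcal T}+Y_2$, an orthogonal decomposition. For $s\ge1$, we have $\Pi_s[\widetilde{\mathsf T(\theta)}]=\Pi_s\theta\mathsf X_s^\top$. Hence

$$
\Pi_s[Y_2]=\Pi_s[\widetilde{UU^\top}](I-\mathsf P_s)
$$

has rank at most $k_b$. Apply Lemma 5 to the arrays $Y_2^b$, with $x_b=\langle\xi^b,Y_2^b\rangle$. By (S7) and (S10),

$$
\frac2N\ell_b^G=\nu+2k_b-\Big\{\tfrac12\|Y^b_{\mathcal T}-\xi^b_{\mathcal T}\|^2+\mathcal D_b+\tfrac12\|E^b\|^2+\frac{2q_b\lambda_b}N\Big\}+\varepsilon .
$$

This upper bound matches Lemma 6 because $\beta=o(N)$. With Lemma 3, it gives the value of the likelihood. It also forces each term in braces to be $o(1)$. The norms and inner products now follow from (S7), (S9) and Lemma 5. Finally, $\overline\Pi\Xi_b\overline\Pi=\overline\Pi E^b\overline\Pi$ up to the deleted term. ∎

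## S3 Proof of Theoretical Results

### S3.1 Proof of Theorem 1 and the first part of Theorem 4

If $\beta>N\Lambda^3$, then (S1) and convexity give $L(\overline P)\le2\beta$. So assume $\beta\le N\Lambda^3$.

Write $\sigma(\widehat\Theta^b)-P=x^b+y^b$, where $y^b$ is the restriction to the set $\mathcal S$ of the $b$th fit. For convex weights $w_b$, put $x=\sum_bw_bx^b$ and $y=\sum_bw_by^b$. Then $|x_e|\le C\tau\rho$. The estimates leading to (S6), together with convexity, give

$$
\frac2N\sum_e\frac{x_e^2}{V_e}=\Big\|\sum_bw_bq_b^{-1/2}\Xi_b\Big\|^2+\varepsilon,\qquad
\sum_e\mathrm{kl}(P_e,P_e+y_e)\le\sum_bw_b\lambda_b.\tag{S11}
$$

The first identity also holds for signed weights with bounded absolute sum.

For each $e$,

$$
\mathrm{kl}(P_e,P_e+x_e+y_e)\le(1+C\sqrt\tau)\{x_e^2/V_e+2\,\mathrm{kl}(P_e,P_e+y_e)\}.
$$

Indeed, if $|y_e|\le\sqrt\tau\rho$, both divergences are quadratic up to a factor $1+O(\sqrt\tau)$. Otherwise, adding $x_e$ changes the divergence by a relative amount $O(\sqrt\tau)$.

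The training sets have $q=p(K-1)/K$. Two of them have $r=(K-2)/(K-1)$ within a repetition and $r=(K-1)/K$ across repetitions. Thus $1-r\ge1/K$. With $\overline\Xi=B^{-1}\sum_b\Xi_b$, Proposition 1(a) gives

$$
\|\overline\Xi\|^2\le72K^2\omega+8k/B .
$$

Consequently,

$$
L(\overline P)\le\frac N{2q}\|\overline\Xi\|^2+\frac{N\omega}q+o(N)
\le(72K^2+2)\Big(\beta+\frac{\nu N}q\Big)+\frac{4kN}{qB}+o(N).
$$

Since $q\ge p/2$ and $qB=pJ(K-1)$, the theorem follows. ∎

### S3.2 Proof of Theorems 2 and 3 and the second part of Theorem 4

Theorem 2 follows from Proposition 1(b) and (S6) with $q=p$.

For Theorem 3, Taylor expansion gives

$$
\mathrm{kl}(P_e,P_e+x_e+y_e)=\frac{x_e^2}{2V_e}\{1+O(\tau)\}+O\Big(\frac{|x_ey_e|+y_e^2}{V_e}\Big).\tag{S12}
$$

By Proposition 1(b) and (S11), $\sum_ey_e^2/V_e=o(N)$.

Each observed pair lies in exactly $J(K-1)$ training sets. With $r_{bb}=1$, this means

$$
\sum_{b,b'}q\,r_{bb'}=pJ^2(K-1)^2=q^2B^2/p .
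$$

Proposition 1(b) therefore yields

$$
\frac{\|\overline\Xi\|^2}q=\Big(\frac{2\nu}p+\frac{4k}{qB}\Big)\{1+o(1)\}.
$$

Together with (S11) and (S12), this gives the formula for $L(\overline P)$.

Let $\Xi_0$ belong to the oracle, which is fitted on $\Psi_1$. Its training set has $r=\sqrt{q/p}<1$ with each fold fit. Hence

$$
\frac{\|\Xi_0\|^2}p=\frac{2\nu}p+o(1),\qquad\frac{\langle\overline\Xi,\Xi_0\rangle}{\sqrt{pq}}=\frac{2\nu}p+o(1).
$$

If $k/J\to0$, then $\|q^{-1/2}\overline\Xi-p^{-1/2}\Xi_0\|=o(1)$. By (S11), the squared distance between the two predictors is $o(N\rho)$. The oracle's squared error is of order $N\rho$, which proves the last claim.

It remains to restrict the loss to $\Psi_2$. Both predictors lie in a deterministic class with loss $\lesssim N$ and a net of logarithmic size $\lesssim N$. Truncate each summand of the loss at $\rho\tau$. The squares of the truncated summands sum to $\lesssim\tau N$. By Hoeffding's inequality on the net, their sum over $\Psi_2$ is $(1-p)$ times their total, up to $N\varepsilon$. By (S12), truncation removes at most $C\sum_ey_e^2/V_e=o(N)$. ∎

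### S3.3 Proof of Theorem 5

Let $w$ attain the infimum, which is $O(N)$ by Theorem 4. We first treat the candidates with $m<d^*$. By Lemma 1, each such fit $\Theta=\widehat\Theta_{(m)}$ minimizes $L$ over its model up to $o(ND)$.

*Their total weight is small.* For $s\in(0,1)$, the array $\Theta-s(\Theta-\log\rho)$ belongs to the same model. Expand $L$ at this array and let $s\to0$ slowly. This gives

$$
\sum_e(\widehat P_{(m),e}-P_e)(\Theta_e-\log\rho)\le o(ND).
$$

By Assumption 3 and the Eckart–Young theorem, $\|\Theta-\Theta^0\|\ge c_0N$. So $\sum_e(\widehat P_{(m),e}-P_e)(\Theta_e-\Theta^*_e)\ge ND/C$. Subtracting,

$$
\sum_e(P_e-\widehat P_{(m),e})(\Theta_e^*-\log\rho)\ge ND/C .
$$

This inequality is linear in the predictor, so it survives averaging. Put $u=\sum_{m<d^*}w_m$. By the Cauchy–Schwarz inequality, $\sum_{m<d^*}w_m(\widehat P_{(m)}-P)$ has norm at least $u\sqrt{ND}/C$ in the norm $(\sum_eX_e^2/V_e)^{1/2}$. Both $\widehat P(w)-P$ and the errors of the remaining candidates have norm $O(\sqrt N)$. Thus $u=O(D^{-1/2})$.

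*They are nearly constant on cells.* Replacing $P$ by $\sigma(\overline\Pi\Theta^0\overline\Pi)$ changes all differences of $L$ by $o(ND)$. Independently for each node, with probability $s$, replace its parameters by their mean over its cell. Recentering the result and shrinking it to restore feasibility costs $o(ND)$ in expectation.

For $i\ne j$, the entry $\Theta_{tij}$ is affine in the parameters of node $i$. By strong convexity of $f$, the expected change in the loss is at most

$$
-s\rho\|\Theta-\overline\Pi\Theta\|^2/C+Cs^2ND+o(ND).
$$

Near-optimality, with $s\to0$ slowly, gives $\|\Theta-\overline\Pi\Theta\|=o(N)$. By symmetry, $\|\Theta-\overline\Pi\Theta\overline\Pi\|=o(N)$.

It follows that $\sum_{m<d^*}w_m(\widehat P_{(m)}-P)/V$ has entries $O(D^{-1/2})$. Its tilde transform is within $o(1)$ of an array $E=\overline\Pi E\overline\Pi$ of bounded norm. Applying (S11) and (S12) as before,

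$$
\frac{2p}NL\{\widehat P(w)\}=\frac12\Big\|E+\sum_{m\ge d^*}w_m\Xi_m\Big\|^2+o(1).
$$

By Proposition 1(b) with $r=1$,

$$
\langle E,\Xi_m\rangle=o(1),\qquad\|\Xi_m\|^2=2\nu+4k_m+o(1),\qquad\langle\Xi_m,\Xi_{m'}\rangle\ge2\nu-o(1).
$$

Since $\sum_{m\ge d^*}w_m\to1$, the normalized loss is at least

$$
\nu+2\sum_{m\ge d^*}w_m^2k_m-o(1).
$$

The Cauchy–Schwarz inequality completes the proof. ∎
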